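# A One-Step Proof of the Assignment Theorem for the Competitive Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the assignment theorem of Wersing, Steil, and Ritter for the competitive layer model (CLM). The hypotheses are theirs: symmetric interactions, lateral self-excitation, and cross-inhibition at least as large as the geometric mean of the self-inhibitions. One explicit transfer of activity shows that, at an attractor, every competitor of an active neuron has strictly negative drive. This yields both the uniqueness of the winner in a column and its strict advantage, without eigenvalues and without a separate degenerate case. One clause of the original statement needs a correction. The winner is guaranteed to have the largest lateral feedback exactly when the vertical couplings of its column are all equal. We prove the clause in that case, give a counterexample for every other admissible coupling matrix, and obtain the inequality that holds in general.

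## 1 Introduction

A network that binds features into groups has to settle on one group for each feature. In the competitive layer model (Ritter 1990), features are represented by columns of neurons and groups by layers. A state therefore describes a grouping only if no column is active in two layers. The central analytic result of Wersing, Steil, & Ritter (2001), their Theorem 2, gives conditions under which every attractor has this property, and it describes the winning neuron. We refer to their paper as WSR.

The proof in WSR, which is the simplest earlier proof known to us, has two stages. The first assumes that two neurons of a column are active and obtains a descent direction for the energy from the eigenvalues of a $2\times2$ form, with separate cases for negative and zero determinant. The second compares the surviving neuron with the silent ones. It uses a strict inequality that is read off from the constraints, although these give only a weak one.

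Related arguments appear elsewhere. The exclusion of two coactive neurons is an example of a forbidden set in the sense of Hahnloser, Seung, & Slotine (2003). In the general fixed point conditions of Curto & Morrison (2016), strict inequalities for silent neurons come from a nondegeneracy assumption, which is not available here. Shifting weight between two coordinates of a quadratic form goes back to Motzkin & Straus (1965). It was developed for local optima by Bomze (1997), Hager & Krylyuk (1999), and Hager & Hungerford (2014). Testing one-sided directions at the boundary is the idea behind the second-order conditions of quadratic programming (Contesse 1980).

In this note we keep the energy function of WSR and their idea of perturbing a single column, but reverse the logical order. We prove the strict inequality first, by a transfer of activity that needs only *one* active neuron. Uniqueness is an immediate consequence, so the whole first stage disappears. None of the results cited above is used, nor is the separate boundedness theorem of WSR.

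Section 2 defines the model. Section 3 states the theorem and explains the correction needed for unequal vertical couplings. Section 4 compares the two proofs. The proof itself is Appendix A. Appendix B contains two supplements on which it does not depend.

## 2 The CLM

### 2.1 Architecture

The network has activities $x_{r\alpha}\ge0$, indexed by columns $r=1,\dots,N$ and layers $\alpha=1,\dots,L$. Its parameters are inputs $h_r$ with weights $J_r>0$, vertical couplings $I_r^{\alpha\beta}=I_r^{\beta\alpha}>0$, and lateral couplings $f^\alpha_{rr'}=f^\alpha_{r'r}$. The *lateral feedback* and the *drive* of a neuron are

$$
F_{r\alpha}=\sum_{r'}f^\alpha_{rr'}x_{r'\alpha},
\qquad
E_{r\alpha}=J_rh_r-\sum_\beta I_r^{\alpha\beta}x_{r\beta}+F_{r\alpha}. \tag{1}
$$

WSR consider two forms of the dynamics,

$$
\dot x_{r\alpha}=-x_{r\alpha}+\max(0,E_{r\alpha}+x_{r\alpha})
\qquad\text{and}\qquad
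\dot x_{r\alpha}=\omega_{r\alpha}E_{r\alpha}, \tag{2}
$$

where $\omega_{r\alpha}=0$ if $x_{r\alpha}=0$ and $E_{r\alpha}<0$, and $\omega_{r\alpha}=1$ otherwise. Everything below applies to both. We call column $r$ *uniform* if $I_r^{\alpha\beta}$ does not depend on $\alpha,\beta$.

### 2.2 Energy and Attractors

Because the couplings are symmetric, the energy

$$
E=-\sum_{r,\alpha}J_rh_rx_{r\alpha}
+\frac12\sum_r\sum_{\alpha,\beta}I_r^{\alpha\beta}x_{r\alpha}x_{r\beta}
-\frac12\sum_\alpha\sum_{r,r'}f^\alpha_{rr'}x_{r\alpha}x_{r'\alpha} \tag{3}
$$

has partial derivatives $\partial E/\partial x_{r\alpha}=-E_{r\alpha}$. Both forms of (2) satisfy $E_{r\alpha}\dot x_{r\alpha}\ge0$, so $E$ never increases along a trajectory.

As in WSR, an *attractor* is a local minimum of $E$ on the orthant $x\ge0$. It need not be strict or isolated. This notion includes every equilibrium $x$ that attracts a neighbourhood, since $E(y)\ge E(x)$ whenever the trajectory from $y$ tends to $x$. It also includes every equilibrium that is merely Lyapunov stable (Proposition 2 in Appendix B).

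## 3 Theoretical Analysis

### 3.1 Assignment

**Theorem 1.** *Assume that $f^\alpha_{rr}>0$ and*

$$
I_r^{\alpha\alpha}I_r^{\beta\beta}\le (I_r^{\alpha\beta})^2 \tag{4}
$$

*for all $r,\alpha,\beta$. At an attractor, each column $r$ is of one of two kinds.*

*i) Exactly one activity $x_{r\hat\alpha}$ is positive. It satisfies*

$$
x_{r\hat\alpha}=\frac{J_rh_r+F_{r\hat\alpha}}{I_r^{\hat\alpha\hat\alpha}}, \tag{5}
$$

$$
F_{r\hat\alpha}-I_r^{\hat\alpha\hat\alpha}x_{r\hat\alpha}
\;>\;F_{r\beta}-I_r^{\beta\hat\alpha}x_{r\hat\alpha}
\qquad\text{for all }\beta\ne\hat\alpha. \tag{6}
$$

*In particular, if the column is uniform, then $F_{r\hat\alpha}>F_{r\beta}$ for all $\beta\neq\hat\alpha$.*

*ii) All activities are zero, and $F_{r\alpha}\le-J_rh_r$ for every $\alpha$.*

The idea is to raise any competitor $\beta$ of an active neuron $\alpha$, while lowering $\alpha$ by just enough to keep its vertical input fixed. By (4), the vertical energy is concave along this line, and self-excitation makes the total energy strictly concave. A strictly concave function can have a local minimum at the start of a segment only if its initial slope is strictly positive. Here that slope is a positive multiple of $-E_{r\beta}$. So the competitor has negative drive and must be silent.

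### 3.2 Maximal Feedback and Unequal Couplings

Theorem 1 contains every assertion of Theorem 2 of WSR, except that they state $F_{r\hat\alpha}>F_{r\beta}$ for nonuniform columns too. That assertion is false. The last display of their proof has $I_r^{\hat\alpha\hat\alpha}$ in the drive of the losing neuron, where (1) gives $I_r^{\beta\hat\alpha}$. With the correct coefficient, their inequality becomes (6).

For a counterexample, take $N=L=2$ and

$$
I_r=\begin{pmatrix}4&6\\6&4\end{pmatrix},\qquad
f^\alpha=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad J_rh_r=3 .
$$

At the state $x_{11}=x_{22}=1$, $x_{12}=x_{21}=0$, the active neurons have drive $0$ and the silent ones have drive $-1$. This state is an attractor, yet each winner has feedback $1$ and each loser has feedback $2$. It is a special case of the construction in Appendix B, which shows that the uniformity condition cannot be weakened.

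**Proposition 1.** *Let $I$ be a symmetric matrix with positive entries, not all equal, that satisfies (4). There is a two-column CLM with $I_1=I$, satisfying the hypotheses of Theorem 1, that has an asymptotically stable attractor at which the active neuron of column 1 receives less lateral feedback than a silent neuron of that column.*

The eigensubspace analysis and the contour grouping experiments of WSR use uniform columns and are unaffected.

## 4 Discussion

The saving comes from the direction of the transfer. An argument that starts from two active neurons says nothing about a neuron that is already silent. Raising an activity is always allowed, so our transfer applies to every competitor, whatever its state. One identity then replaces the argument by contradiction, the eigenvalue computation, the separate null-space case, and the later treatment of the silent neurons.

The identity also justifies the strict inequality, which does need an argument. In the example of Section 3.2, set all vertical couplings to $4$ and all lateral couplings to $1$. The same state is still an equilibrium with one active neuron per column, but winners and losers now tie in feedback. Excluding coactive pairs does not rule out this state as an attractor, whereas the transfer does.

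## Appendix A: Proof of the Theorem

Since $E_{r\alpha}=-\partial E/\partial x_{r\alpha}$, a local minimum on the orthant satisfies

$$
E_{r\alpha}\le0,\quad\text{with equality if }x_{r\alpha}>0. \tag{7}
$$

If column $r$ is zero, this is statement ii).

Otherwise choose $\alpha$ with $x_{r\alpha}>0$. Let $\beta\ne\alpha$ be arbitrary, and write $a=I_r^{\alpha\alpha}$, $b=I_r^{\alpha\beta}$, $c=I_r^{\beta\beta}$. Lower $x_{r\alpha}$ by $bt$ and raise $x_{r\beta}$ by $at$. For small $t>0$ the state stays in the orthant. Expanding (3) and using $E_{r\alpha}=0$ gives

$$
0\le\Delta E=-at\,E_{r\beta}-\frac{t^2}{2}\Big[a(b^2-ac)+b^2f^\alpha_{rr}+a^2f^\beta_{rr}\Big]. \tag{8}
$$

The bracket is positive by hypothesis. Hence $E_{r\beta}<0$, and (7) forces $x_{r\beta}=0$. Thus $\hat\alpha=\alpha$ is the only active layer, and by (1) the relations $E_{r\hat\alpha}=0$ and $E_{r\hat\alpha}>E_{r\beta}$ are (5) and (6). ∎

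## Appendix B: Counterexamples and Stable Equilibria

*Proof of Proposition 1.* Let $a$ be the smallest diagonal entry of $I$. By (4), every entry is at least $a$. There are layers $\alpha\neq\beta$ with $I^{\alpha\alpha}=a<I^{\alpha\beta}$. If the diagonal is constant, take any entry larger than $a$. If not, take $I^{\alpha\alpha}=a<I^{\beta\beta}$ and apply (4).

Let $I_1=I$, and let $I_2$ be $I$ with the labels $\alpha,\beta$ interchanged. Choose $0<\varepsilon<\min(a,\,I^{\alpha\beta}-a)$. For both columns and every layer $\gamma$, put

$$
J_rh_r=a-\varepsilon,\qquad f^\gamma_{11}=f^\gamma_{22}=\varepsilon,\qquad f^\gamma_{12}=f^\gamma_{21}=2\varepsilon .
$$

Consider the state with $x_{1\alpha}=x_{2\beta}=1$ and all other activities zero. It has $F_{1\alpha}=\varepsilon<2\varepsilon=F_{1\beta}$. The drives in column 1 are

$$
E_{1\alpha}=0,\qquad E_{1\beta}=a+\varepsilon-I^{\alpha\beta}<0,\qquad E_{1\gamma}\le-\varepsilon\quad(\gamma\ne\alpha,\beta).
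$$

The same holds in column 2 with $\alpha$ and $\beta$ interchanged.

Displace the two active coordinates by $u$ and the others by $v\ge0$. The active neurons share neither a column nor a layer, so there are constants $\delta,C>0$ with

$$
\Delta E\ge\tfrac12(a-\varepsilon)|u|^2+\delta|v|-C|v|\,(|u|+|v|).
$$

This is positive for small $(u,v)\ne0$. The state is therefore a strict local minimum, and it is stable because $E$ does not increase. Along nearby trajectories the drives of the $v$-coordinates stay below a negative constant, so $v\to0$ under either form of (2). Then $\dot u=-(a-\varepsilon)u+O(|v|)$ gives $u\to0$. ∎

The next statement shows that Theorem 1 also holds if "attractor" is read as "Lyapunov stable equilibrium". Its analogue for unconstrained analytic gradient flows is due to Absil & Kurdyka (2006). For a quadratic energy, a direct instability argument in the style of Lyapunov and Chetaev suffices.

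**Proposition 2.** *A Lyapunov stable equilibrium $x$ of either form of (2) is a local minimum of $E$ on the orthant.*

*Proof.* Write $i$ for $(r,\alpha)$. Being an equilibrium, $x$ satisfies (7). Every trajectory $y(t)$ satisfies $\dot y_i\ge E_i(y)$, and in a small ball $U$ around $x$ equality holds for all $i$ with $x_i>0$. For the remaining $i$ we have $y_i-x_i\ge0$ and $E_i(x)\le0$. Hence, while $y\in U$,

$$
\frac{d}{dt}\,\frac12|y-x|^2\;\ge\;\sum_i(y_i-x_i)\big(E_i(y)+E_i(x)\big)\;=\;2\big(E(x)-E(y)\big),
$$

where the equality holds because $E$ is quadratic. If $E(y(0))<E(x)$, the right side stays above a positive constant, so $y$ leaves $U$. By stability, no such starting point lies sufficiently close to $x$. ∎
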